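# A short proof of the ergodic iteration-complexity of the alternating direction method of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Monteiro and Svaiter on the ergodic iteration-complexity of the classical alternating direction method of multipliers (ADMM). We assume only that the convex problem has a saddle point and that the subproblems are solved exactly. The proof writes the ε-residual of the ergodic mean as a sum over pairs of iterations and observes that this sum telescopes along diagonals. It lowers the constant in the bound on ε from $2(1+2\sqrt2)$ to $2$, which we show to be optimal. We also give a condensed, self-contained proof of their bounds for inexact block-decomposition methods. For variable stepsizes, one of these bounds needs a small correction, which we justify by an example.

## 1 Introduction

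Many structured convex programs can be written as
$$\min\{f(y)+g(s): Cy+Ds=c\},\tag{1}$$
where $f,g$ are proper closed convex functions and $C,D$ are linear maps. The ADMM [7, 8] seeks a solution of the optimality system
$$D^*x\in\partial g(s),\qquad C^*x\in\partial f(y),\qquad Cy+Ds=c.\tag{2}$$
Monteiro and Svaiter [15, Theorem 7.5] proved that the mean of its first $k$ iterates satisfies (2) with residuals of order $1/k$, once the subdifferentials are replaced by ε-subdifferentials with $\varepsilon=O(1/k)$. They assume that (2) is solvable, that $C$ is injective, and that $g^*$ satisfies a constraint qualification. We take this result as the main theorem of [15].

Their proof passes through several reductions. The variable $s$ is eliminated by conjugation and the inner products are changed. The ADMM is then recognized as a block-decomposition (BD) method, and hence as a hybrid proximal extragradient (HPE) method [18], to which the estimates of [14] apply. Since the ADMM has the extreme HPE tolerance $\sigma=1$, a further argument is needed to bound the ergodic mean.

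Gonçalves, Melo and Monteiro [9] and Shen and Pan [17] later treated proximal variants by generalizing the HPE method, without requiring $C$ to be injective. He and Yuan [10] and Lu and Yang [13] gave short proofs of $O(1/k)$ rates, but for a gap function evaluated at a test point rather than for ε. The shortest earlier route to a bound on ε that we know is that of Chen, Sun, Yuan, Zhang and Zhao [3, Propositions 1 and 2]. It treats a reordered ADMM as a proximal point method with a degenerate preconditioner. All these proofs of a bound on ε establish an inequality at an arbitrary test point, substitute the ergodic mean, and then estimate the position of that mean.

The proof given here needs no reformulation, no test point and no estimate of the mean. It uses only one inequality, the nonexpansiveness of an ADMM step, which we prove by expanding a square. The slack in this inequality for iterations $i$ and $j$ bounds a quantity $m_{ij}$, and $k^2\varepsilon$ is exactly $\sum_{i<j}m_{ij}$. For each fixed $j-i$, the slacks telescope.

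The ingredients are classical. The inequality is the nonexpansiveness of the Douglas–Rachford map [12, 6] with the monotonicity terms retained, and He and Yuan [11] use such an inequality for consecutive iterations. Comparing an orbit with its shifts is familiar from nonlinear ergodic theory [1]. What we have not seen before is the summation over all pairs as a way of bounding ε.

Section 2 collects elementary facts about averages. Section 3 proves the ADMM theorem and the optimality of its constants. **The complete proof of the main theorem consists of Subsections 2.1 and 3.1.** Section 4, which is independent of Section 3, proves the general BD-HPE bounds [15, Theorems 3.2 and 3.3], with the correction mentioned in the abstract. That section shortens the argument of [14, 15] but keeps its idea. Section 5 contains final remarks.

### 1.1 Notation

All spaces are finite-dimensional real inner product spaces, and products carry the sum of the inner products. For positive definite $M$, we write $\|u\|_M^2=\langle u,Mu\rangle$. A superscript $a$ denotes an average.

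## 2 Technical background

This section has two subsections, on convex functions and on monotone operators. Lemmas 2.1 and 2.2(a) are forms of the transportation formula of [2], and Lemma 2.2(b) is also well known. We include their proofs.

Throughout the section, $\alpha_1,\dots,\alpha_k\ge0$ have sum one, $u^a=\sum_i\alpha_iu_i$ and $v^a=\sum_i\alpha_iv_i$.

### 2.1 Averages of subgradients

We use the usual formula for a covariance:
$$\sum_i\alpha_i\langle u_i-u^a,v_i\rangle=\sum_{i<j}\alpha_i\alpha_j\langle u_i-u_j,v_i-v_j\rangle.\tag{3}$$
To verify it, write the left side as $\sum_{i,j}\alpha_i\alpha_j\langle u_i-u_j,v_i\rangle$ and group the terms $(i,j)$ and $(j,i)$.

Recall that $v\in\partial_\varepsilon h(u)$ means that $h(u')\ge h(u)+\langle u'-u,v\rangle-\varepsilon$ for all $u'$.

**Lemma 2.1.** *Let $h$ be proper and convex, let $v_i\in\partial h(u_i)$ for all $i$, and let $\varepsilon$ be the number in (3). Then $\varepsilon\ge0$ and $v^a\in\partial_\varepsilon h(u^a)$.*

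*Proof.* Average the inequalities $h(u)\ge h(u_i)+\langle u-u^a,v_i\rangle-\langle u_i-u^a,v_i\rangle$. By convexity, $h(u)\ge h(u^a)+\langle u-u^a,v^a\rangle-\varepsilon$. Taking $u=u^a$ gives $\varepsilon\ge0$. ∎

### 2.2 Averages in the ε-enlargement

For a point-to-set operator $T$, the inclusion $v\in T^\varepsilon(u)$ means that $\langle u-u',v-v'\rangle\ge-\varepsilon$ whenever $v'\in T(u')$. The ADMM theorem does not use the next result.

**Lemma 2.2.** *Let $v_i\in T^{\varepsilon_i}(u_i)$ with $\varepsilon_i\ge0$, and put $\varepsilon=\sum_i\alpha_i(\varepsilon_i+\langle u_i-u^a,v_i\rangle)$. Then:*

*a) $v^a\in T^\varepsilon(u^a)$, and $\varepsilon\ge0$ if $T$ is maximal monotone;*

*b) if $T$ is maximal monotone, each $u_i$ lies in $\operatorname{cl}\operatorname{Dom}T$.*

*Proof.* a) For $v\in T(u)$, averaging $\langle u_i-u,v_i-v\rangle\ge-\varepsilon_i$ gives $\langle u^a-u,v^a-v\rangle\ge-\varepsilon$. If $T$ is maximal monotone and $\varepsilon<0$, this forces $v^a\in T(u^a)$. The choice $(u,v)=(u^a,v^a)$ then gives a contradiction.

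b) By Minty's theorem, $I+tT$ is surjective for $t>0$. Write $u_i=p_t+tq_t$ with $q_t\in T(p_t)$. Then $\langle u_i-p_t,v_i-q_t\rangle\ge-\varepsilon_i$ gives $\|u_i-p_t\|^2\le t(\varepsilon_i+\|v_i\|\,\|u_i-p_t\|)$. Hence $p_t\to u_i$ as $t\downarrow0$. ∎

## 3 Ergodic convergence of the ADMM

In this section, we prove the main theorem, compare it with the statement in [15], and show that its constants are optimal.

### 3.1 The method and its convergence rate

Consider (1) with $C:\mathbb Y\to\mathbb X$, $D:\mathbb S\to\mathbb X$ and $c\in\mathbb X$. Our assumptions are:

**C.1)** system (2) has a solution, that is, the Lagrangian of (1) has a saddle point;

**C.2)** the minima in step 1 below are attained (any minimizers may be chosen).

> **ADMM:**
>
> 0) Take $\rho>0$ and $(x_0,y_0)\in\mathbb X\times\mathbb Y$, and put $k=1$.
>
> 1) Choose
> $$s_k\in\operatorname{argmin}_s\Big\{g(s)-\langle x_{k-1},Ds\rangle+\tfrac\rho2\|Cy_{k-1}+Ds-c\|^2\Big\},$$
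> $$y_k\in\operatorname{argmin}_y\Big\{f(y)-\langle x_{k-1},Cy\rangle+\tfrac\rho2\|Cy+Ds_k-c\|^2\Big\}.$$
>
> 2) Put
> $$\tilde x_k=x_{k-1}-\rho(Cy_{k-1}+Ds_k-c),\qquad x_k=x_{k-1}-\rho(Cy_k+Ds_k-c),\tag{4}$$
> increase $k$ by one, and return to step 1.
>
> **end**

The optimality conditions of the two subproblems are
$$D^*\tilde x_k\in\partial g(s_k),\qquad C^*x_k\in\partial f(y_k).\tag{5}$$
We regard a solution $(x_*,y_*,s_*)$ of (2) as an iteration with index $*$ that is its own predecessor. That is, with $\tilde x_*:=x_*$ and $*-1:=*$, relations (4) and (5) also hold for $k=*$. Define
$$z_k=(\rho^{-1/2}x_k,\ \rho^{1/2}Cy_k),\qquad d_0=\inf\|z_0-z_*\|,$$
where the infimum is over the solutions of (2), and
$$m_{ij}=\langle\tilde x_i-\tilde x_j,D(s_i-s_j)\rangle+\langle x_i-x_j,C(y_i-y_j)\rangle.$$

**Lemma 3.1.** *For all $i,j\in\{1,2,\dots\}\cup\{*\}$,*
$$0\le 2m_{ij}\le\|z_{i-1}-z_{j-1}\|^2-\|z_i-z_j\|^2.\tag{6}$$

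*Proof.* The first inequality follows from (5) and the monotonicity of subdifferentials. For the second, put
$$(u,p)=z_{i-1}-z_{j-1},\qquad (u',p')=z_i-z_j,\qquad q=\rho^{1/2}D(s_i-s_j).$$
By (4), we have $\rho^{-1/2}(\tilde x_i-\tilde x_j)=u-p-q$ and $u'+p'=u-q$. Hence $m_{ij}=\langle u-p-q,q\rangle+\langle u',p'\rangle$, and
$$\|u'\|^2+\|p'\|^2+2m_{ij}=\|u-q\|^2+2\langle u-p-q,q\rangle=\|u\|^2+\|p\|^2-\|p+q\|^2.\qquad∎$$

**Theorem 3.2.** *Assume C.1 and C.2. For $k\ge1$, let $x_k^a,\tilde x_k^a,y_k^a,s_k^a$ be the arithmetic means over iterations $1,\dots,k$, and define*
$$\varepsilon_k^g=\frac1k\sum_{i=1}^k\langle s_i-s_k^a,D^*\tilde x_i\rangle,\qquad \varepsilon_k^f=\frac1k\sum_{i=1}^k\langle y_i-y_k^a,C^*x_i\rangle,$$
$$r_k^x=Cy_k^a+Ds_k^a-c,\qquad r_k^y=C^*(x_k^a-\tilde x_k^a).$$
*Then $\varepsilon_k^g,\varepsilon_k^f\ge0$,*
$$0\in\partial_{\varepsilon_k^g}g(s_k^a)-D^*\tilde x_k^a,\qquad r_k^y\in\partial_{\varepsilon_k^f}f(y_k^a)-C^*\tilde x_k^a,\tag{7}$$
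*and*
$$R_k:=\Big(\rho\|r_k^x\|^2+\frac1\rho\|x_k^a-\tilde x_k^a\|^2\Big)^{1/2}\le\frac{2d_0}{k},\qquad \varepsilon_k^g+\varepsilon_k^f\le\frac{2(k-1)d_0^2}{k^2}.\tag{8}$$
*If $C$ is injective, then $\|x_k^a-\tilde x_k^a\|=\|r_k^y\|_{(C^*C)^{-1}}$.*

*Proof.* The nonnegativity and (7) follow from (5) and Lemma 2.1.

Taking $j=*$ in (6) shows that $\|z_i-z_*\|\le\|z_0-z_*\|$ for every solution. Hence
$$\|z_0-z_i\|\le2d_0\qquad\text{for all } i\ge1.\tag{9}$$
Averaging (4) gives $\rho r_k^x=(x_0-x_k)/k$ and $x_k^a-\tilde x_k^a=\rho C(y_0-y_k)/k$. Therefore $R_k=\|z_0-z_k\|/k\le2d_0/k$. The last assertion of the theorem also follows, because $\|C^*Cw\|_{(C^*C)^{-1}}=\|Cw\|$.

Finally, apply (3) and group the pairs $i<j$ according to $l=j-i$. For each $l$, the upper bounds in (6) telescope, so that by (9),
$$k^2(\varepsilon_k^g+\varepsilon_k^f)=\sum_{l=1}^{k-1}\sum_{i=1}^{k-l}m_{i,i+l}\le\frac12\sum_{l=1}^{k-1}\|z_0-z_l\|^2\le2(k-1)d_0^2.\qquad∎$$

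### 3.2 Comparison with the original statement

Three remarks show that Theorem 3.2 contains [15, Theorems 7.4 and 7.5].

First, the residuals are the same. In [15], $y_k$ and $s_k$ carry tildes, and the auxiliary vectors of [15, (93)] satisfy $\tilde a_i=\rho Ds_i$ and $\rho C^*C\tilde b_i=C^*x_i$ by (4). The right side of (3) is symmetric in $u$ and $v$. Hence their $\varepsilon_{k,x}^a,\varepsilon_{k,y}^a,r_k^x,r_k^y$ are our $\varepsilon_k^g,\varepsilon_k^f,r_k^x,r_k^y$. Their bounds are $2d_0/k$ and $2(1+2\sqrt2)d_0^2/k$.

Second, $d_0$ is the same. In [15] it is the distance, in the same metric, to the solution set of
$$C^*x\in\partial f(y),\qquad c-Cy\in\partial(g^*\circ D^*)(x),$$
under the hypothesis that the range of $D^*$ meets $\operatorname{ri}\operatorname{dom}g^*$. Under that hypothesis, $\partial(g^*\circ D^*)(x)=D\,\partial g^*(D^*x)$ by [16, Theorem 23.9]. Since $\partial g^*=(\partial g)^{-1}$, these solutions are exactly the $(x,y)$-components of the solutions of (2).

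Third, the only additional assertion of [15, Theorem 7.4] is that $Ds_k^a\in\partial_{\varepsilon_k^g}(g^*\circ D^*)(\tilde x_k^a)$. It follows from the first inclusion in (7), since for every $x$,
$$g^*(D^*x)\ge\langle x,Ds_k^a\rangle-g(s_k^a)\ge g^*(D^*\tilde x_k^a)+\langle x-\tilde x_k^a,Ds_k^a\rangle-\varepsilon_k^g.$$

### 3.3 Optimality of the constants

It is well known that the iteration spirals when applied to two lines in the plane (see, e.g., [5, 4]). We replace one line by a half-plane, so that the spiral stops after half a turn.

**Proposition 3.3.** *If $\kappa<2$, then neither $R_k\le\kappa d_0/k$ nor $\varepsilon_k^g+\varepsilon_k^f\le\kappa d_0^2/k$ holds for all instances and all $k$, even under the assumptions of [15].*

*Proof.* Fix $n\ge3$, and put $\theta=\pi/n$, $\gamma=\cos\theta$ and $\omega=e^{\mathrm i\theta}$. Let $\mathbb X=\mathbb Y=\mathbb C\cong\mathbb R^2$ and $\mathbb S=\mathbb R$. Let $f$ be the indicator function of $U=\{y:\operatorname{Im}y\le0\}$, and take
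$$g=0,\quad C=I,\quad Ds=s\omega,\quad c=0,\quad\rho=1,\quad(x_0,y_0)=(0,1).$$
The assumptions of [15] hold. The solutions have $x_*=0$ and $y_*\in-\mathbb R_+\omega$, so $d_0=1$.

Put $w_k=x_k+y_k$, and let $P\zeta=(\zeta+\omega^2\bar\zeta)/2$ be the projection onto $\mathbb R\omega$. By (4) and (5),
$$w_k=x_{k-1}-P(x_{k-1}-y_{k-1}),$$
and $y_k$ is the projection of $w_k$ onto $U$. The latter also holds for $k=0$.

If $w=w_{k-1}$ has $\operatorname{Im}w\ge0$, then $w_k=(w-\bar w)/2+P\bar w=\gamma\omega w$. Thus $w_k=(\gamma\omega)^k$ for $k\le n+1$, and $(x_{n+1},y_{n+1})=(0,-\gamma^{n+1}\omega)$. Every later iteration coincides with the solution having $y_*=-\gamma^{n+1}\omega$.

We have $\tilde x_i\perp\omega$ and $x_i\perp y_i$, so $m_{i*}=-\langle x_i,y_*\rangle$. Since $k^2(\varepsilon_k^g+\varepsilon_k^f)=\sum_{i<j\le k}m_{ij}$, summing a geometric series gives
$$\lim_{k\to\infty}k(\varepsilon_k^g+\varepsilon_k^f)=\sum_{i=1}^{n+1}m_{i*}=\gamma^{n+1}\sin\theta\sum_{i=1}^n\operatorname{Im}\big[(\gamma\omega)^i\big]=\gamma^{n+2}(1+\gamma^n).$$
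Also, $kR_k=\|z_0-z_k\|=|1+\gamma^{n+1}\omega|$ for $k>n$. Both values tend to $2$ as $n\to\infty$. ∎

For unit relaxation, [3, Proposition 1(b)] prints the constant $1/2$ in its seminorm. The last display of that proof drops a factor $2$ from the preceding estimate. With the factor restored, the argument there also yields the constant $2$ in that seminorm.

## 4 The BD-HPE framework

In this section, we treat the inexact framework of [15], for which a pairwise inequality such as (6) is not available. The notation is independent of Section 3. The problem is to find $z=(x,y)\in\mathbb X\times\mathbb Y$ with
$$0\in F_x(x,y)+A(x),\qquad 0\in F_y(x,y)+B(y).\tag{10}$$
The assumptions, as in [15], are:

**A.1)** $A$ and $B$ are maximal monotone, and (10) has a solution;

**A.2)** $F=(F_x,F_y)$ is continuous on a set containing $\operatorname{cl}\operatorname{Dom}A\times\mathbb Y$, and monotone on $\operatorname{Dom}A\times\operatorname{Dom}B$;

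**A.3)** $F_x(x,\cdot)$ is $L$-Lipschitz on $\mathbb Y$ for every $x\in\operatorname{Dom}A$.

By continuity, A.3 extends to $x\in\operatorname{cl}\operatorname{Dom}A$, and $F$ is monotone on $\Omega=\operatorname{cl}\operatorname{Dom}A\times\operatorname{cl}\operatorname{Dom}B$. Monotonicity is not assumed elsewhere, so $F^\varepsilon$ refers to the restriction of $F$ to $\Omega$, or to any larger set on which it is monotone.

> **BD-HPE framework:**
>
> 0) Take $z_0=(x_0,y_0)$, $\sigma,\sigma_x\in[0,1]$ and $\tilde\sigma_x,\sigma_y\in[0,1)$, and put $k=1$.
>
> 1) Pick $\lambda_k>0$ with
> $$\begin{pmatrix}\sigma_x^2&\lambda_k\tilde\sigma_xL\\ \lambda_k\tilde\sigma_xL&\sigma_y^2+\lambda_k^2L^2\end{pmatrix}\preceq\sigma^2I.$$
>
> 2) Find $\tilde x_k$, $\varepsilon_k^x\ge0$ and $a_k\in A^{\varepsilon_k^x}(\tilde x_k)$ such that $e_k^x=\lambda_k(F_x(\tilde x_k,y_{k-1})+a_k)+\tilde x_k-x_{k-1}$ satisfies
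> $$\|e_k^x\|^2+2\lambda_k\varepsilon_k^x\le\sigma_x^2\|\tilde x_k-x_{k-1}\|^2,\qquad\|e_k^x\|\le\tilde\sigma_x\|\tilde x_k-x_{k-1}\|.$$
>
> 3) Find $\tilde y_k$, $\varepsilon_k^y\ge0$ and $b_k\in B^{\varepsilon_k^y}(\tilde y_k)$ such that $e_k^y=\lambda_k(F_y(\tilde x_k,\tilde y_k)+b_k)+\tilde y_k-y_{k-1}$ satisfies
> $$\|e_k^y\|^2+2\lambda_k\varepsilon_k^y\le\sigma_y^2\|\tilde y_k-y_{k-1}\|^2.$$
>
> 4) Put $\tilde z_k=(\tilde x_k,\tilde y_k)$, $v_k=F(\tilde z_k)+(a_k,b_k)$, $\varepsilon_k=\varepsilon_k^x+\varepsilon_k^y$ and $z_k=(x_k,y_k)=z_{k-1}-\lambda_kv_k$. Increase $k$ by one and return to step 1.
>
> **end**

By Lemma 2.2(b), $\tilde z_k\in\Omega$. Let $d_0$ be the distance from $z_0$ to the solution set of (10).

**Lemma 4.1.** *For all $i,k\ge1$ and all $z$,*
$$\|\tilde z_i-z_i\|^2+2\lambda_i\varepsilon_i\le\sigma^2\|\tilde z_i-z_{i-1}\|^2,\tag{11}$$
$$\sum_{i=1}^k\Big[2\lambda_i\big(\varepsilon_i+\langle\tilde z_i-z,v_i\rangle\big)+(1-\sigma^2)\|\tilde z_i-z_{i-1}\|^2\Big]\le\phi_k(z):=\|z_0-z\|^2-\|z_k-z\|^2.\tag{12}$$
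*Moreover,*
$$\sup_{i,j\ge0}\|z_i-z_j\|\le2d_0,\qquad(1-\sigma^2)\sum_{i=1}^k\|\tilde z_i-z_{i-1}\|^2\le d_0^2.\tag{13}$$

*Proof.* Put $\xi_i=\|\tilde x_i-x_{i-1}\|$ and $\beta_i=\|\tilde y_i-y_{i-1}\|$. By step 4 and A.3,
$$\tilde z_i-z_i=(e_i^x+h_i,\ e_i^y)\quad\text{with}\quad\|h_i\|\le\lambda_iL\beta_i.\tag{14}$$
By steps 2 and 3, the left side of (11) is at most
$$\sigma_x^2\xi_i^2+2\lambda_i\tilde\sigma_xL\xi_i\beta_i+(\sigma_y^2+\lambda_i^2L^2)\beta_i^2,$$
so step 1 gives (11). To obtain (12), combine (11) with the identity
$$\|z_{i-1}-z\|^2-\|z_i-z\|^2=\|\tilde z_i-z_{i-1}\|^2-\|\tilde z_i-z_i\|^2+2\lambda_i\langle\tilde z_i-z,v_i\rangle$$
and sum over $i$.

If $z$ solves (10), then $\varepsilon_i+\langle\tilde z_i-z,v_i\rangle\ge0$ by the monotonicity of $F$ and the inclusions in steps 2 and 3. Then (12) gives
$$\|z_k-z\|^2+(1-\sigma^2)\sum_{i\le k}\|\tilde z_i-z_{i-1}\|^2\le\|z_0-z\|^2,$$
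which implies (13). ∎

**Theorem 4.2.** *Assume A.1–A.3 and fix $k\ge1$.*

*a) If $\sigma<1$, then some $i\le k$ satisfies*
$$\|v_i\|^2\le\frac{1+\sigma}{1-\sigma}\cdot\frac{d_0^2}{\sum_{j\le k}\lambda_j^2},\qquad\varepsilon_i\le\frac{\sigma^2d_0^2\lambda_i}{2(1-\sigma^2)\sum_{j\le k}\lambda_j^2}.$$

*b) Let $\Lambda=\sum_{i\le k}\lambda_i$, take averages with weights $\alpha_i=\lambda_i/\Lambda$, and put*
$$F^a=\sum_i\alpha_iF(\tilde z_i),\qquad\varepsilon_F=\sum_i\alpha_i\langle\tilde z_i-\tilde z^a,F(\tilde z_i)\rangle,$$
$$\varepsilon_A=\sum_i\alpha_i\big(\varepsilon_i^x+\langle\tilde x_i-\tilde x^a,a_i\rangle\big),\qquad\varepsilon_B=\sum_i\alpha_i\big(\varepsilon_i^y+\langle\tilde y_i-\tilde y^a,b_i\rangle\big).$$
*Then $\varepsilon_F,\varepsilon_A,\varepsilon_B\ge0$, $F^a\in F^{\varepsilon_F}(\tilde z^a)$, $a^a\in A^{\varepsilon_A}(\tilde x^a)$, $b^a\in B^{\varepsilon_B}(\tilde y^a)$, and*
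$$\|F^a+(a^a,b^a)\|\le\frac{2d_0}\Lambda,\qquad\varepsilon_F+\varepsilon_A+\varepsilon_B\le\frac{2d_0^2}\Lambda(1+\eta),$$
*where*
$$\eta=\frac2{1-\tau}\Big(\tau+\frac{\bar\lambda L}{1-\sigma_y}\Big),\qquad\tau=\max\{\tilde\sigma_x,\sigma_y\},\qquad\bar\lambda=\max_{i\le k}\lambda_i.$$

*c) If $F$ is affine, then $F^a=F(\tilde z^a)$. If $A$ has an affine graph and all $\varepsilon_i^x$ vanish, then $a^a\in A(\tilde x^a)$. The same holds for $B$.*

*Proof.* a) By (13), some $i\le k$ has
$$(1-\sigma^2)\|\tilde z_i-z_{i-1}\|^2\le\frac{d_0^2\lambda_i^2}{\sum_{j\le k}\lambda_j^2}.$$
By (11), $\lambda_i\|v_i\|\le(1+\sigma)\|\tilde z_i-z_{i-1}\|$ and $2\lambda_i\varepsilon_i\le\sigma^2\|\tilde z_i-z_{i-1}\|^2$. Both bounds follow.

b) The inclusions and signs follow from Lemma 2.2(a), together with (3) for the sign of $\varepsilon_F$. The first bound follows from $\Lambda v^a=z_0-z_k$ and (13).

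By step 3, (13) and (14), we have $\beta_i\le\sigma_y\beta_i+2d_0$. Since $\|(e_i^x,e_i^y)\|\le\tau\|\tilde z_i-z_{i-1}\|$, the same relations give
$$\|\tilde z_i-z_i\|\le\tau\big(\|\tilde z_i-z_i\|+2d_0\big)+\frac{2d_0\bar\lambda L}{1-\sigma_y}.$$
Thus $\|\tilde z_i-z_i\|\le\eta d_0$ for $i\le k$, and
$$\phi_k(\tilde z_i)=\phi_k(z_i)+2\langle\tilde z_i-z_i,z_k-z_0\rangle\le4d_0^2(1+\eta).$$
Since $\phi_k$ is affine, the same bound holds for $\phi_k(\tilde z^a)$. Finally, (12) at $z=\tilde z^a$ gives $2\Lambda(\varepsilon_F+\varepsilon_A+\varepsilon_B)\le\phi_k(\tilde z^a)$.

c) Affine graphs are closed under averaging, and $A^0=A$, $B^0=B$ by maximality. ∎

We close the section by comparing this result with [15]. First, part a) is [15, Theorem 3.2].

Second, we may assume $\tilde\sigma_x\le\sigma_x$, because replacing $\tilde\sigma_x$ by $\min\{\tilde\sigma_x,\sigma_x\}$ preserves steps 1 and 2. Put $K=2(1-\tau)^{-1}(1+(1-\sigma_y)^{-2})^{1/2}$. The Cauchy–Schwarz inequality and the trace of the matrix in step 1 give
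$$\eta\le K\sqrt{\tilde\sigma_x^2+\sigma_y^2+\bar\lambda^2L^2}\le\sqrt2\,\sigma K.\tag{15}$$
These are the two constants of [15, Theorem 3.3], except that the first is printed there with $\lambda_k$ in place of $\bar\lambda$. The two versions agree for constant or nondecreasing stepsizes.

Third, the version with $\lambda_k$ is false in general. Take $\mathbb X=\mathbb Y=\mathbb R$ and $F(x,y)=(y,-x)$, and let $A$ and $B$ be the normal cone operators of $[0,\infty)$ and $\{0\}$. Let $L=\sigma=\sigma_x=1$, $\tilde\sigma_x=\sigma_y=0$ and $z_0=(-1,-1)$. The solution set is $[0,\infty)\times\{0\}$, so $d_0^2=2$. For $t\in(0,1]$, the following iterations are admissible:

| $i$ | $\lambda_i$ | $\tilde z_i$ | $(a_i,b_i)$ | $(\varepsilon_i^x,\varepsilon_i^y)$ | $z_i$ |
|---|---|---|---|---|---|
| 1 | $1$ | $(2,0)$ | $(-2,1)$ | $(9/2,0)$ | $(1,0)$ |
| 2 | $t$ | $(1,0)$ | $(0,1)$ | $(0,0)$ | $(1,0)$ |

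For $k=2$ we get $\Lambda(\varepsilon_F+\varepsilon_A+\varepsilon_B)=9/2-2t/(1+t)$. For small $t$, this exceeds the printed bound $4(1+2\sqrt2\,t)$. The proof in [15] itself yields the version with $\bar\lambda$.

## 5 Concluding remarks

We have derived the ergodic complexity theorem for the exact ADMM, with optimal constants, from the single inequality (6). Comparing an iteration with a solution bounds the orbit, and comparing two iterations bounds ε.

The proof of (8) uses no property of $\partial f$ and $\partial g$ other than monotonicity. It therefore covers the Douglas–Rachford method for a solvable inclusion $0\in A(x)+B(x)$ with $A,B$ maximal monotone. Indeed, that method is (4)–(5) with $C=D=I$, $c=0$, $\rho=1$, and with $A^{-1},B^{-1}$ in place of $\partial g,\partial f$. Using Lemma 2.2(a) instead of Lemma 2.1, we obtain the case $\lambda=1$ of [15, Theorem 6.4(b)], again with $2$ in place of $2(1+2\sqrt2)$.

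Finally, the ε-subdifferentials in (7) are essential. Chen et al. [4] show that the exact KKT residual of the ergodic mean admits no uniform $O(1/k)$ bound.
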